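# Newton Greedy Pursuit: a Sharp Sample-Size Threshold for Sparse Logistic Regression with Gaussian Features and Strong Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Greedy Pursuit (NTGP) repeatedly minimizes the second-order Taylor model of a cost function over $k$-sparse vectors. Its known guarantee is local and holds up to an error term. We show how far this guarantee can be improved for logistic regression with $n$ samples, $p$ standard Gaussian features, and a parameter of norm $B$ with $k$ nonzero entries. We assume that $k$ and $p/k$ diverge, that the signal is strong and spread over its support, and that the ridge penalty and the subproblem error are negligible.

In this setting NTGP has an all-or-nothing transition at $n=\alpha_*Bk\log(p/k)$, for an explicit constant $\alpha_*\approx1.493$. At any smaller constant, a single step from the true parameter, or from any $k$-sparse point near it, discards almost the whole support. This happens although the constrained minimizer is consistent. At any larger constant, NTGP started at the origin becomes accurate after $(1+o(1))\log_{3/2}B$ unit steps and stays accurate.

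## 1. Introduction

Many estimation tasks in high dimensions take the form

$$\min_{x\in\mathbb R^p}f(x),\quad\text{s.t. }\|x\|_0\le k,\tag{1}$$

with $f$ smooth and convex. Greedy methods such as GraSP [1] and gradient hard thresholding pursuit [15] choose the support from the gradient. Newton hard-thresholding pursuit [17] also does so, and then takes a safeguarded Newton step on that support.

Yuan and Liu [16] proposed to let the Hessian take part in choosing the support. Their method, NTGP, minimizes the full quadratic model of $f$ under the sparsity constraint. The same idea underlies classical subset screening for non-normal regression [9] and Optimal Brain Surgeon pruning [7]. Under restricted curvature and Lipschitz conditions on the Hessian, Theorem 1(b) of [16] states that, for a sparse target $\bar x$,

$$\|x^{(t)}-\bar x\|\le\theta_s\|x^{(t-1)}-\bar x\|^2+\delta_s.\tag{2}$$

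The error term $\delta_s$ depends on $\nabla f(\bar x)$ and on the subproblem precision. Wu *et al.* [14] later proved local quadratic convergence of the same iteration when $f$ has a sparse unconstrained minimizer.

The simulations in [16] apply NTGP to logistic regression with Gaussian features and a parameter of large norm. They start at the origin and take $k$ equal to the true sparsity. The local bound (2) does not explain convergence from the origin, nor how many samples are needed.

The statistics of this model are now much better understood. In dimension $k$ and at signal norm $B$, the maximum likelihood estimator exists and is accurate once $n\gtrsim Bk$ [3]; see also [2]. First-order algorithms have been analyzed in the dense [4] and sparse [10, 11] cases. These results do not describe what happens when a quadratic model selects the support.

**Our contribution.** Under assumptions (A1)–(A3) below, we find the sample size that NTGP needs, including the constant.

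- Below the threshold, NTGP is ejected from a whole neighborhood of the truth. No initialization makes it converge to the solution of (1).
- Above the threshold, NTGP needs neither a warm start nor a line search.
- The obstruction belongs to the algorithm. The solution of (1) is consistent on both sides of the threshold. For entries of comparable size and $k\le p^{1-c}$, so is one gradient thresholding step followed by refitting.

The cause is a high-dimensional form of the Hauck–Donner effect [8], in which a quadratic model undervalues very strong predictors. All-or-nothing transitions are known in sparse linear regression [6, 12], where they are limits of estimation itself. We are not aware of an earlier sample-size lower bound for NTGP, or of a guarantee for it from the origin in this model.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_H^2=y^\top Hy$, and $x_A$ for the restriction of $x$ to an index set $A$. Let $\sigma(z)=1/(1+e^{-z})$ and $h=\sigma'$. Integrals without limits are over $\mathbb R$. "With high probability" (w.h.p.) means with probability tending to one.

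## 2. The Threshold of Newton Greedy Pursuit

We first recall the algorithm and the data model. We then state the threshold, explain it through the constrained quadratic model, and compare NTGP with first-order selection.

### 2.1. The NTGP algorithm

Let

$$Q_f(y;x)=f(x)+\nabla f(x)^\top(y-x)+\tfrac12(y-x)^\top\nabla^2f(x)(y-x).$$

Given a precision $\epsilon_Q\ge0$, call a $k$-sparse vector $x^+$ a *successor* of $x$ if

$$Q_f(x^+;x)\le Q_f(y;x)+\epsilon_Q\quad\text{for all }k\text{-sparse }y.\tag{3}$$

A *run* of NTGP is a sequence of $k$-sparse vectors $x^{(0)},x^{(1)},\dots$, each a successor of the previous one. This is Algorithm 1 of [16].

### 2.2. The sparse logistic model

The samples $(u_i,v_i)\in\mathbb R^p\times\{\pm1\}$ are independent, with $u_i\sim\mathcal N(0,I)$ and $\mathbb P(v_i=1\mid u_i)=\sigma(\bar x^\top u_i)$. The cost function is

$$f(x)=\frac1n\sum_{i=1}^n\log\big(1+e^{-v_ix^\top u_i}\big)+\frac\lambda2\|x\|^2.\tag{4}$$

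Our $x$ is $2w$ in the notation of [16]. The support $S$ of $\bar x$ has size $k$, and $B=\|\bar x\|$. We consider sequences of problems satisfying three assumptions.

- **(A1)** $k\to\infty$, $p/k\to\infty$, and $n/(Bk\log(p/k))\to\alpha\in(0,\infty)$.
- **(A2)** For each fixed $\beta\in(0,1]$, $\min\{\|\bar x_A\|:A\subseteq S,\ |A|\ge\beta k\}\to\infty$.
- **(A3)** $0\le\lambda=o(B^{-3})$ and $\epsilon_Q=o(B^{-1})$.

Assumption (A2) says that the signal is strong and spread out. For entries of comparable size it is equivalent to $B\to\infty$. No growth rate is imposed on $B$.

Put $\omega=\bar x/B$ and $P=I-\omega\omega^\top$. The Hessian is much smaller along $\omega$ than across it, so we use the norms

$$|y|_a^2=(\omega^\top y/a)^2+\|Py\|^2,\qquad d(x)=|x-\bar x|_B.$$

For $B\ge1$ we have $\|x-\bar x\|/B\le d(x)\le\|x-\bar x\|$. The nonzero entries of a vector outside $S$ are called its *false entries*.

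### 2.3. Sparse recovery analysis

**Definition 1 (Collapse).** *A vector $x$ is $\varepsilon$-collapsed if $|\mathrm{supp}(x)\cap S|\le\varepsilon k$ and $\|x\|\le\varepsilon B$.*

Let $\theta_*\approx1.832$ be the positive root of the equation below, and define $\alpha_*$ from it:

$$6(\cosh\theta_*-1)=\pi^2+\theta_*^2,\qquad\alpha_*=\frac{2\sqrt{2\pi}}{\theta_*^2}\approx1.493.\tag{5}$$

**Theorem 1.** *Assume (A1)–(A3). Fix $\varepsilon\in(0,1)$ and let $T_\pm=(1\pm\varepsilon)\log_{3/2}B$.*

*(a) If $\alpha<\alpha_*$, there is $r=r(\alpha,\varepsilon)>0$ such that w.h.p. every successor of every $k$-sparse $x$ with $d(x)\le r$ is $\varepsilon$-collapsed. Moreover, w.h.p. every run from $x^{(0)}=0$ has an $\varepsilon$-collapsed iterate $x^{(t)}$ with $2\le t\le T_+$.*

*(b) If $\alpha>\alpha_*$, then w.h.p. every run from $x^{(0)}=0$ satisfies*

$$d(x^{(t)})\le\varepsilon\ \text{ for all }t\ge T_+,\qquad\|x^{(t)}\|\le\varepsilon B\ \text{ for all }t\le T_-.$$

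The proof is in Appendix A.2.

**Remark 1.** Take $x=\bar x$ in part (a). Below the threshold, any bound of the form (2) must have $\delta_s\ge(1-\varepsilon)\|\bar x\|$, which is essentially the error of the zero vector. No sharper analysis can give a useful error term there. Above the threshold, part (b) gives vanishing relative error without the initialization condition of [16, Corollary 1].

**Remark 2.** Part (a) concerns subproblems solved to the precision in (A3). A local inner solver, such as the hard thresholding loop implemented in [16], need not reach that precision. We therefore make no claim about the experiments reported there. Methods with a line search, such as [17], and budgets larger than $|S|$ are also outside the theorem.

When the nonzero entries are bounded away from zero, NTGP solves (1) exactly above the threshold.

**Corollary 1.** *In Theorem 1(b), suppose also that $\epsilon_Q=0$ and $\min_{j\in S}|\bar x_j|\ge c$ for a constant $c>0$. Then w.h.p. problem (1) has a unique minimizer $\hat x$, its support is $S$, and every run from the origin converges to $\hat x$ at an eventually quadratic rate.*

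The proof is in Appendix A.3.

### 2.4. Constrained quadratic model

Let $\xi(z,v)=zh(z)+v\sigma(-vz)$, and write $h_i=h(x^\top u_i)$ and $\xi_i=\xi(x^\top u_i,v_i)$. Minimizing $Q_f(\cdot\,;x)$ is the same as maximizing the *gain*

$$G(y;x):=2n\,[Q_f(0;x)-Q_f(y;x)]=\sum_i\big[2\xi_i\,y^\top u_i-h_i(y^\top u_i)^2\big]-n\lambda\|y\|^2.\tag{6}$$

We need the gain near the points $\tau\bar x$, $0<\tau\le1$. Let $q_\tau(z)$ be the mean of $\xi(z,v)^2$ when $\mathbb P(v=1)=\sigma(z/\tau)$. Define the continuous, strictly increasing functions

$$\Lambda(s)=\int\log(1+sh),\qquad\Gamma_\tau(s)=\int\frac{s\,q_\tau}{1+sh}\qquad(s\ge0).\tag{7}$$

For given $\tau$, let $s_\beta$ solve $\Lambda(s_\beta)=2\sqrt{2\pi}\,\beta\tau/\alpha$.

**Theorem 2.** *Assume (A1)–(A3). Fix $\tau\in(0,1]$, $0<\beta_0\le\beta\le1$ and $\eta>0$. Put $a=\tau B$ and $N=n/(\sqrt{2\pi}\,a)$. There is $r>0$ such that w.h.p. the following hold for all $k$-sparse $x$ with $|x-\tau\bar x|_a\le r$.*

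*(a) Some $k$-sparse $y$ supported outside $S$ has $G(y;x)\ge(\Gamma_\tau(s_1)-\eta)N$.*

*(b) Every $k$-sparse $y$ with more than $\beta_0k$ and at most $\beta k$ false entries has $G(y;x)\le(\Gamma_\tau(s_\beta)+\eta)N$. If also $G(y;x)\ge0$, then $\|y\|\le\eta B$.*

The proof is in Appendix A.4. It adapts known tools. Part (b) is a first-moment bound in the spirit of the pure-noise model of [6]. Part (a) combines the successive encoding of sparse regression codes [13] with a discretized Föllmer drift [5].

**Remark 3.** At $x=\bar x$, only the order $n/B$ samples near the decision boundary carry appreciable weight in (6). The truth has gain about $\pi^2N/3$. Thus the model charges only $O(1/B)$ for deleting the whole signal, while the actual cost tends to $\log2$. Irrelevant features achieve gain $\Gamma_1(s_1)N$ by fitting those few samples. The two gains are equal exactly at $\alpha=\alpha_*$.

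### 2.5. Example and comparison with first-order selection

In the simulation model of [16], the nonzero entries of $\bar x/2$ are independent standard Gaussians. By the law of large numbers, (A2) holds and $B\sim2\sqrt k$. Under (A1) and (A3), the threshold is therefore

$$n\sim2\alpha_*\,k^{3/2}\log(p/k)\approx2.99\,k^{3/2}\log(p/k).$$

Problem (1) itself has no transition at this scale.

**Proposition 1.** *Assume (A1)–(A3) with any $\alpha>0$, and fix $\varepsilon>0$. Then w.h.p. problem (1) has a minimizer, and every $k$-sparse $x$ with $f(x)\le f(\bar x)$ satisfies $d(x)\le\varepsilon$.*

*If also $\min_{j\in S}|\bar x_j|\ge cB/\sqrt k$ and $k\le p^{1-c}$ for a constant $c>0$, then w.h.p. the $k$ largest entries of $\nabla f(0)$ in magnitude are exactly those in $S$.*

The proof is in Appendix A.5. The second assertion is the familiar correlation estimate (compare [11]).

For $\alpha<\alpha_*$, Theorem 1(a) and Proposition 1 show that w.h.p. no run of NTGP converges to a minimizer of (1). Under the extra conditions, thresholding $\nabla f(0)$ and minimizing $f$ on the selected support is accurate for every $\alpha>0$. One NTGP step then destroys that estimate whenever $\alpha<\alpha_*$.

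## 3. Conclusions

Under (A1)–(A3), the sample size that NTGP requires in the Gaussian logistic model is $\alpha_*Bk\log(p/k)$. Above it, the local theory extends to the origin. Below it, the quadratic model prefers irrelevant features to the true ones, even when it is built at the true parameter. The thresholds for bounded $B$ and for budgets larger than the true sparsity remain open.

## A. Technical Proofs

Sections A.4 and A.5 depend only on A.1. Constants $C,c>0$ may depend on $\alpha$, and on $\tau$ once it has been fixed.

### A.1. Uniform estimates

At a scale $a\in[1,2B]$, write $N=n/(\sqrt{2\pi}\,a)$ and $\zeta_i=a\,\omega^\top u_i$. The density of $\zeta_i$ is $(N/n)e^{-z^2/(2a^2)}$, and $Pu_i$ is independent of $(\zeta_i,v_i)$. By (A3),

$$n\lambda\|y\|^2=o(N)|y|_a^2,\qquad n\epsilon_Q=o(N).$$

Let $\ell=\log(p/k)$, and let $\mathcal V_j$ be the set of all vectors with at most $j$ false entries. Put $K_j=k+j\log(ep/j)$. For fixed $\beta\in(0,1]$,

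$$K_{\beta k}/N=(\beta+o(1))\,\sqrt{2\pi}\,a/(\alpha B).\tag{8}$$

A $k$-sparse $y\notin\mathcal V_{\beta k}$ vanishes on a set $A\subseteq S$ with $|A|\ge\beta k$. Hence $\|Py\|\ge|\omega^\top y|\,\|\bar x_A\|/B$. By (A2), uniformly over such $y$,

$$|\omega^\top y|\le o(B)\,\|Py\|.\tag{9}$$

In particular, a $k$-sparse $y$ with $\omega^\top y\ge cB\|Py\|$ has $o(k)$ false entries.

Let $\mathcal E(z)=\min(1,e^{-z/2})$, so that $h(z)+|\xi(z,v)|\le3\mathcal E(vz)$. Call $F(\zeta,z,m,v)$ *admissible* if it is locally Lipschitz in $(\zeta,z,m)$ and

$$|F|\le C\,[\mathcal E(v\zeta)+\mathcal E(vz)]\,(1+\zeta^2+m^2).$$

**Lemma 1.** *Let $1\le a\le2B$ and $1\le j\le k$. Each statement below holds with probability $1-O(1/N)$, with constants independent of $a$ and $j$.*

*(a) Fix $M\ge1$ and let $\rho_i=\max(M,|\zeta_i|)$. For an absolute constant $C$ and all $b\in\mathcal V_j\cap\omega^\perp$ with $\|b\|\le1$,*

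$$\sum_i(|b^\top u_i|-\rho_i/8)_+^2\le C(K_j+Ne^{-M/16}).$$

*(b) Fix an admissible $F$ and $\eta>0$. There is $\kappa>0$ such that, if $K_j\le\kappa N$, the sum $\sum_iF(\zeta_i,x^\top u_i,y^\top u_i,v_i)$ is within $\eta N$ of its mean for all $x,y\in\mathcal V_j$ with $a/2\le\omega^\top x\le2a$, $\|Px\|\le1$ and $|y|_a\le1$.*

*Proof.* **Part (a):** By Chebyshev's inequality we may assume $\sum_ie^{-|\zeta_i|/16}\le CN$. Condition on the $\zeta_i$, and let $\Phi(b)$ be the square root of the sum.

For fixed $b\perp\omega$ with $\|b\|\le2$, $\Phi(b)$ is a $2$-Lipschitz function of a standard Gaussian vector. Also

$$\mathbb E\Phi(b)^2\le C\sum_ie^{-\rho_i/8}\le CNe^{-M/16}.$$

Gaussian concentration gives the claimed bound at $b$, with failure probability at most $\exp(-5K_j-Ne^{-M/16})$.

The set $\mathcal V_j\cap\omega^\perp$ is a union of at most $(ep/j)^j$ subspaces of dimension at most $2k$. The unit ball of each lies in the convex hull of $5^{2k}$ vectors of norm $2$. Since $\Phi$ is convex, a union bound proves (a).

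**Part (b):** Let $g_i=\max(|(Px)^\top u_i|,|(Py)^\top u_i|)$. We first bound two kinds of terms.

- If $g_i>\rho_i/4$, then $|F|\le C(g_i-\rho_i/8)^2$. Part (a) controls the sum of these terms.
- If $g_i\le\rho_i/4$ and $|\zeta_i|>M$, then $x^\top u_i$ has the sign of $\zeta_i$ and at least a quarter of its size. Thus $|F|\le C\zeta_i^2\mathcal E(v_i\zeta_i/4)$. Since $\mathbb P(v_i\zeta_i<0\mid\zeta_i)\le e^{-|\zeta_i|/2}$, the sum of these bounds over $|\zeta_i|>M$ has mean at most $CNe^{-M/16}$ and variance $O(N)$.

Multiply the $i$th term by the cutoff $\min\{1,(2-\max(|\zeta_i|,g_i)/M)_+\}$, which equals one in the remaining case. This changes the sum and its mean by at most $C(K_j+Ne^{-M/16})$. Fix $M$ large and take $\kappa$ small, so that this is at most $\eta N/4$.

The truncated terms vanish outside $W=\{i:|\zeta_i|\le2M\}$, and we may assume $|W|\le C_MN$. They are bounded by $C_M$, and are $C_M$-Lipschitz in $\omega^\top x/a$, $\omega^\top y/a$, $(Px)^\top u_i$ and $(Py)^\top u_i$. Part (a) gives

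$$\sum_{i\in W}|b^\top u_i|\le C_MN\|b\|\qquad(b\in\mathcal V_j\cap\omega^\perp).$$

So on each pair of coordinate subspaces, the truncated sum and its mean are $C_MN$-Lipschitz in $(x,y)$ for $|\cdot|_a$. It suffices to control a net of constant mesh, which has at most $e^{C'K_j}$ points. At each point, Bernstein's inequality bounds the probability of a deviation $\eta N/4$ by $2e^{-c'N}$. Here $C'$ and $c'$ depend only on $F$ and $\eta$. Take $\kappa<c'/(2C')$. □

We now record several consequences.

**Population Hessian.** We have $\partial_z\xi=zh'$, so $|h'|+|\partial_z\xi|\le Ce^{-|z|/2}$. If $|x-a\omega|_a\le r\le1/2$, then $|x^\top u_i-\zeta_i|\le r(|\zeta_i|+|Z|)$ for a standard Gaussian $Z$ independent of $\zeta_i$. Write

$$h_i^0=h(\zeta_i),\qquad\xi_i^0=\xi(\zeta_i,v_i),\qquad\delta_i(x)=|h_i-h_i^0|+|\xi_i-\xi_i^0|.$$

Then $\delta_i(x)\le Cr(|\zeta_i|+|Z|)e^{(|Z|-|\zeta_i|)/4}$. Hence, for $|y|_a\le1$,

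$$\mathbb E\big[\delta_i(x)\,(1+\zeta_i^2+(y^\top u_i)^2)\big]\le Cr/a.\tag{10}$$

Let $\psi(\varrho)=\mathbb E[Z\sigma(\varrho Z)]$. On $[0,\infty)$ it is concave and increases from $0$ to $1/\sqrt{2\pi}$. Its derivative is

$$\psi'(\varrho)=\frac{J(\varrho)}{\varrho^3},\qquad J(\varrho)=\frac1{\sqrt{2\pi}}\int z^2h(z)e^{-z^2/(2\varrho^2)}dz.$$

The function $J$ is increasing, and $J(\infty)-J(\varrho)\le C/\varrho^2$.

At a point $x$ of norm $\varrho$, the expected unpenalized loss has gradient $\psi(\varrho)x/\varrho-\psi(B)\omega$. Its Hessian $H(x)$ has eigenvalue $\psi'(\varrho)$ along $x$ and $\psi(\varrho)/\varrho$ on $x^\perp$. With (10), this gives

$$\begin{gathered}a\|y\|_{H(a\omega)}^2=J(a)(\omega^\top y/a)^2+\psi(a)\|Py\|^2\asymp|y|_a^2,\\ a\,|y^\top(H(x)-H(a\omega))y|\le Cr|y|_a^2.\end{gathered}\tag{11}$$

**Estimates at $a=\tau B$, with $\tau$ fixed.** We use the following law of large numbers (LLN). Suppose the first two conditional moments of i.i.d. variables $Y_i$, given $\zeta_i=z$, are fixed integrable functions of $z$. Then dominated convergence and Chebyshev's inequality give

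$$N^{-1}\sum_iY_i\to\int\mathbb E[Y_1\mid\zeta_1=z]\,dz\quad\text{in probability}.$$

Here $K_k=O(N)$. Apply Lemma 1(a) with $M=1$, and then Cauchy–Schwarz. W.h.p., for all $y\in\mathcal V_k$ and all weights $\delta_i\in[0,3]$, with $D=\sum_i\delta_i(1+\zeta_i^2)$,

$$\sum_i\delta_i(y^\top u_i)^2\le C(D+N)|y|_a^2,\qquad\sum_i\delta_i|y^\top u_i|\le C\sqrt{D(D+N)}\,|y|_a.\tag{12}$$

The LLN gives $D\le CN$ for the weights $h_i^0+|\xi_i^0|$.

Fix $r\in(0,1/2]$. By (9), every $k$-sparse $x$ with $|x-a\omega|_a\le r$ has $o(k)$ false entries. So (8), (10) and Lemma 1(b) show that w.h.p., for all such $x$,

$$D(x):=\sum_i\delta_i(x)(1+\zeta_i^2)\le CrN.\tag{13}$$

Finally, fix $\eta>0$ and apply Lemma 1(b) at $a=B$ to $v\sigma(-v\zeta)m$, which has mean zero, and to $h(z)m^2$. For small fixed $\beta$, w.h.p., all $x,y\in\mathcal V_{\beta k}$ with $d(x)\le r$ satisfy

$$B|\nabla f(\bar x)^\top y|\le\eta|y|_B,\qquad B\,|y^\top(\nabla^2f(x)-H(\bar x))y|\le Cr|y|_B^2.\tag{14}$$

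### A.2. Proof of Theorem 1

We need two lemmas. The first identifies the constant.

**Lemma 2.** *Let $s=2\cosh\theta-2$ with $\theta>0$. Then $\Lambda(s)=\theta^2$, and $\Gamma_1(s)-\pi^2/3$ has the sign of $\theta-\theta_*$. Also $\Gamma_\tau\le\Gamma_1$ for $\tau\in(0,1]$.*

*Proof.* Since $h(z)=1/(2+2\cosh z)$,

$$\frac{h(z)}{1+sh(z)}=\frac1{2\cosh z+2\cosh\theta}=\frac1{2\sinh\theta}\int_{-\theta}^{\theta}h(z+w)\,dw.$$

The logistic density $h$ has variance $\pi^2/3$. Therefore

$$\int\frac h{1+sh}=\frac\theta{\sinh\theta},\qquad\int\frac{z^2h}{1+sh}=\frac{\theta(\pi^2+\theta^2)}{3\sinh\theta}.$$

The first integral is $\Lambda'(s)$, which gives $\Lambda(s)=\theta^2$. Since $q_1=h+z^2h^2$,

$$\Gamma_1(s)-\frac{\pi^2}3=\int\frac{(s-z^2)h}{1+sh}=\frac\theta{3\sinh\theta}\big[6(\cosh\theta-1)-\pi^2-\theta^2\big].$$

The bracket is strictly increasing and vanishes at $\theta_*$. Finally,

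$$q_\tau(z)-q_1(z)=[\sigma(z/\tau)-\sigma(z)]\,[2zh(z)+1-2\sigma(z)].$$

Both factors are odd. For $z>0$ the first is nonnegative. The second is nonpositive, because $2\sigma(z)-1=2\int_0^zh\ge2zh(z)$. □

The second lemma shows that NTGP follows the population Newton iteration unless it selects many false entries. Write

$$a(x)=\omega^\top x,\qquad\Delta(x)=\|Px\|+C_1\|x_{S^c}\|,$$

where $C_1$ is chosen in the proof.

**Lemma 3.** *There are positive constants $C_1,A,\chi_0,\Delta_0$ and $\tau_0,\beta_0\in(0,1/2]$ such that, for each fixed $\delta>0$, the following hold w.h.p.*

*(a) Every successor $x^+$ of $0$ has $1.5\le a(x^+)\le1.7$ and $\Delta(x^+)\le\delta$.*

*(b) Let $x$ be $k$-sparse, with $a=a(x)\in[1,1.2B]$ and $\Delta=\Delta(x)\le\Delta_0$. Let $x^+$ be a successor. Call this step **tame** if $a\le\tau_0B$ or $x^+\in\mathcal V_{\beta_0k}$. Every tame step satisfies*

$$\frac{a(x^+)}a=1+\frac\chi2\Big(1-\frac{a^2}{B^2}\Big)+O(\Delta+\delta),\qquad\chi\ge\chi_0,\quad|\chi-1|\le\frac C{a^2}.\tag{15}$$

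*It also satisfies $\Delta(x^+)\le C\Delta+\delta$, and $\Delta(x^+)\le0.95\Delta+\delta$ when $a\ge A$.*

*Proof.* **Part (a):** At the origin, $h_i=1/4$ and $\xi_i=v_i/2$. Since $n/K_k\to\infty$, the standard net bounds for sub-Gaussian means and Gaussian covariances give

$$G(y;0)/n=2\psi(B)\,\omega^\top y-\|y\|^2/4+o_{\mathbb P}(1)(1+\|y\|^2),$$

uniformly over $k$-sparse $y$. Hence $\|x^+-4\psi(B)\omega\|\to0$ in probability, and $4\psi(B)\to4/\sqrt{2\pi}\approx1.596$.

**Part (b):** Let $\varrho=\|x\|$ and $H=H(x)$. The formulas preceding (11) give the population Newton point

$$X=\mu x+\frac{\varrho\psi(B)}{\psi(\varrho)}\omega,\qquad\mu=\mu_0\Big(1-\frac{\varrho\psi'(\varrho)}{\psi(\varrho)}\Big),\qquad\mu_0=\frac{\psi(B)a/\varrho-\psi(\varrho)}{\varrho\psi'(\varrho)}.$$

Concavity of $\psi$ gives $|\mu|\le|\mu_0|$. Direct substitution gives

$$\omega^\top X=(1+\mu_0)a+\frac{\psi(B)\|Px\|^2}{\varrho\psi(\varrho)}.$$

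By the mean value theorem for integrals, $\psi(B)-\psi(\varrho)=\frac12J(\varrho')(\varrho^{-2}-B^{-2})$ for some $\varrho'$ between $\varrho$ and $B$. Also $0\le1-a/\varrho\le\|Px\|^2/\varrho^2$. Thus

$$\mu_0=\tfrac\chi2(1-a^2/B^2)+O(\Delta^2),\qquad\chi=J(\varrho')/J(\varrho).$$

This $\chi$ has the stated properties. For $\Delta_0$ small and $A$ large, we get $|\mu|\le C$ and $|X|_a\le C$ always, and $|\mu|\le0.6$ when $a\ge A$.

Suppose for now that, for all $y$ supported in $S\cup\mathrm{supp}(x^+)$,

$$\big|G(y;x)-n(\|X\|_H^2-\|y-X\|_H^2)\big|\le\eta N(1+|y|_a^2),\tag{16}$$

where $\eta$ is at most a small constant $\eta_0$. Let $\nu=\|x_{S^c}\|$ and $\nu^+=\|x^+_{S^c}\|$. Compare $x^+$ in (3) with the $k$-sparse vector $X_S=X-\mu x_{S^c}$. By (11),

$$|x^+-X|_a\le C(|\mu|\nu+\sqrt\eta).\tag{17}$$

Next compare $x^+$ with $x^+-\frac12x^+_{S^c}$. By (11) and (17), replacing $H$ by $H(a\omega)$ in this comparison costs at most $C\Delta_0(\mu^2\nu^2+\eta)/a$. The matrix $H(a\omega)$ is block diagonal for $S,S^c$, and is scalar on $S^c$. The terms on $S$ cancel, leaving

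$$\tfrac34(\nu^+)^2-|\mu|\nu\nu^+\le C\Delta_0\mu^2\nu^2+C\eta.$$

For small $\Delta_0$, this inequality and (17) yield

$$\nu^+\le\tfrac32|\mu|\nu+C\sqrt\eta,\qquad\|Px^+\|\le|\mu|\|Px\|+C_2\nu+C\sqrt\eta.$$

Set $C_1=20C_2$. All conclusions of (b) follow once $C\sqrt\eta\le\delta$. For small $\eta_0$ and $\Delta_0$, we also see that (16) with $\eta=\eta_0$ already implies

$$a(x^+)\ge a/2,\qquad\|Px^+\|\le1.\tag{18}$$

It remains to prove (16). Apply Lemma 1(b) to $\xi(z,v)m$ and $h(z)m^2$ at the dyadic scales up to $1.2B$. The failure probabilities sum to $O(B/n)\to0$. By (8), for each $\eta$ there are $\tau(\eta),\beta(\eta)\in(0,1/2]$ such that w.h.p. (16) holds in both of these cases:

1. $a\le\tau(\eta)B$;
2. $x,x^+\in\mathcal V_{\beta(\eta)k}$.

Define $\tau_0=\tau(\eta_0)$ and $\beta_0=\beta(\eta_0)$. Consider a tame step and a given $\eta$. If case 1 fails, then $x$ has $o(k)$ false entries by (9). Tameness then gives (16) with $\eta_0$, and hence (18). By (9), $x^+$ also has $o(k)$ false entries, so case 2 applies. □

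*Proof of Theorem 1.* We may assume $\varepsilon\le1/2$.

**Step 1: steps that are not tame.** Fix $\tau\in[\tau_0,1]$. Let $x$ be $k$-sparse with $|x-\tau\bar x|_{\tau B}\le r_\tau$, where $r_\tau$ is small. Suppose a successor $x^+$ has more than $\beta_0k$ false entries.

By Theorem 2(a), $G(x^+;x)\ge(\Gamma_\tau(s_1)-2\eta)N$. For small $\eta$ this exceeds $(\Gamma_\tau(s_{1-\varepsilon})+\eta)N$. Theorem 2(b), with $\beta=1-\varepsilon$ and then $\beta=1$, shows that $x^+$ is $\varepsilon$-collapsed.

The LLN and (13) also give

$$\frac{G(\tau\bar x;x)}N=\frac{\pi^2}3+2\int z\,[\sigma(z/\tau)-\sigma(z)]\,dz+O(r_\tau)+o_{\mathbb P}(1),\tag{19}$$

and the integral is nonnegative. If $\alpha>\alpha_*$, then $\Lambda(s_1)<\theta_*^2$, so $\Gamma_\tau(s_1)<\pi^2/3$ by Lemma 2. In that case (19) and Theorem 2(b) rule out such a successor altogether.

Finitely many of these neighborhoods cover the segment $\{\tau\bar x:\tau_0\le\tau\le1\}$. Hence there is $r_*>0$ such that w.h.p., for $k$-sparse $x$ in the region

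$$1\le a(x)\le(1+r_*)B,\qquad\Delta(x)\le r_*,\tag{20}$$

every step is tame or ends at an $\varepsilon$-collapsed vector. If $\alpha>\alpha_*$, every such step is tame. We take $r_*\le\min(\Delta_0,0.2)$.

**Step 2: ejection.** Let $\alpha<\alpha_*$ and $\tau=1$. Then $\Gamma_1(s_1)>\pi^2/3$ by Lemma 2. Suppose $d(x)\le r$ and the step to $x^+$ is tame. Lemma 3 with $\delta=r$ gives $d(x^+)\le Cr$. By (12), (13) and (19),

$$G(x^+;x)\le G(\bar x;x)+CrN\le(\pi^2/3+C'r)N.$$

For small $r$ this contradicts Theorem 2(a). So the step is not tame, and $x^+$ is $\varepsilon$-collapsed by Step 1. This proves the first assertion of (a).

**Step 3: runs from the origin.** Choose $\delta$ small, and follow a run from $x^{(1)}$ for as long as its steps are tame. Write $a_t=a(x^{(t)})$, $\Delta_t=\Delta(x^{(t)})$ and $\bar a_t=a_t/B$. We apply Lemma 3 inductively.

While $\bar a_t\le1/2$ and $\Delta_t=O(\delta)$, (15) gives $a_{t+1}\ge(1+\chi_0/4)a_t$. So $a_t$ reaches $A$ in a bounded number of steps, during which $\Delta_t=O(\delta)$. From then on, the contraction in Lemma 3 preserves $\Delta_t=O(\delta)$, and

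$$\bar a_{t+1}=\tfrac12\bar a_t(3-\bar a_t^2)+\bar a_t\,O(\delta+a_t^{-2}).$$

The identity $1-z(3-z^2)/2=(1-z)^2(z+2)/2$ now gives $\bar a_{t+1}\le1+O(\delta)$. It also gives

$$|1-\bar a_{t+1}|\le\tfrac58|1-\bar a_t|+O(\delta)\qquad\text{for }\bar a_t\in[1/2,1.2].$$

Thus $a_t$ stays above $A$ and the run stays in (20), which closes the induction.

For $\delta^{-1/2}\le a_t\le\delta^{1/2}B$, the growth factor is $3/2+O(\delta)$. Only $O_\delta(1)$ other steps are needed to reach $d(x^{(t)})\le C\delta$, and this bound then persists. Both $a_t>\delta^{1/2}B$ and $d(x^{(t)})\le C\delta$ therefore first occur at time $(1+O(\delta))\log_{3/2}B+O_\delta(1)$.

If $\alpha>\alpha_*$, all steps are tame, and (b) follows for small $\delta$. If $\alpha<\alpha_*$, either a step fails to be tame, or the run reaches $d(x^{(t)})\le r$ by time $T_+-1$. Step 1 or Step 2 then gives a collapsed iterate by time $T_+$. □

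### A.3. Proof of Corollary 1

*Proof.* If $d(x)\le\varepsilon$, then $|x_j|\ge(1-\varepsilon)c-\varepsilon$ for $j\in S$. So for small $\varepsilon$, every $k$-sparse vector in this ellipsoid has support $S$. By Proposition 1, the ellipsoid contains all minimizers. By (11) and (14), $f$ is strictly convex on its intersection with $\mathbb R^S$. Hence $\hat x$ is unique and $\nabla_Sf(\hat x)=0$.

By Theorem 1(b), all iterates with $t\ge T_+$ lie in the ellipsoid. They are therefore ordinary Newton iterates on $\mathbb R^S$:

$$x^{(t+1)}-\hat x=H_t^{-1}(H_t-\bar H_t)(x^{(t)}-\hat x).$$

Here $H_t$ is the restricted Hessian at $x^{(t)}$, and $\bar H_t$ is its average on the segment to $\hat x$. By (14), both are within a factor $1\pm C\varepsilon$ of $H(\bar x)$ on $\mathbb R^S$. For small $\varepsilon$, the error in the $H(\bar x)$-norm halves at each step. The rate is quadratic because the Hessian of $f$ is Lipschitz. □

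### A.4. Proof of Theorem 2

*Proof.* By (A1), $2k\ell/N\to\Lambda(s_1)$ and $k=o(N)$.

**Part (a):** Choose $0<s<s_1$ with $\Gamma_\tau(s)>\Gamma_\tau(s_1)-\eta/4$. Define $V>0$ by

$$\int\frac{s^2q_\tau}{(1+sh)^2}=V\int\frac{sh}{1+sh}.\tag{21}$$

Fix a large integer $L$, and put $w_l=1+sh\,(1-l/L)$ for $0\le l\le L$. In vector formulas, $w_l$ is evaluated at the $\zeta_i$ and operations are entrywise.

We will construct independent vectors $\gamma_1,\dots,\gamma_L\sim\mathcal N(0,I_n)$, independent of all $(\zeta_i,v_i)$. In terms of them, define

$$b_l=\frac{s\xi^0}{w_0}-sh^0\sqrt{\frac VL}\sum_{j=1}^l\frac{\gamma_j}{w_j}.$$

By the LLN,

$$\frac{\|b_l\|^2}N\to E_l:=\int\Big[\frac{s^2q_\tau}{w_0^2}+\frac VL\sum_{j=1}^l\frac{s^2h^2}{w_j^2}\Big]>0.$$

Set $k_l=\lceil NE_{l-1}/(2VL\ell)\rceil$ for $1\le l\le L$, so that $k_l\asymp k$. By (21),

$$\frac{2\ell}N\sum_{l=1}^Lk_l\to\int\Big[\frac{sh}{1+sh}+\frac1L\sum_{j=1}^L\frac{s^2h^2(1-j/L)}{w_j^2}\Big].$$

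As $L\to\infty$, the Riemann sum tends to $\log(1+sh)-sh/(1+sh)$. The right side thus tends to $\Lambda(s)<\Lambda(s_1)$. So for large fixed $L$ we eventually have $\sum_lk_l\le k$.

Split the feature columns $U_j\in\mathbb R^n$, $j\notin S$, into $L$ groups of nearly equal size. At stage $l$, let $\hat b=b_{l-1}/\|b_{l-1}\|$. From group $l$, select the $k_l$ columns with the largest $\hat b^\top U_j$, and set $y_j=\sqrt{V/(Lk_l)}$ for each of them. By the standard asymptotics of Gaussian order statistics, the selected values of $\hat b^\top U_j$ average to $(1+o_{\mathbb P}(1))\sqrt{2\ell}$.

With an auxiliary standard Gaussian $Z_l$, define

$$\gamma_l=(I-\hat b\hat b^\top)\,k_l^{-1/2}\sum_{j\text{ selected}}U_j+Z_l\hat b.$$

The selection uses only components along $\hat b$. Hence $\gamma_l$ is standard Gaussian and independent of the past, as required. By the choice of $k_l$, stage $l$ adds

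$$\sqrt{V/L}\,\gamma_l+b_{l-1}/L$$

to the vector $(y^\top u_i)_i$, up to an error of norm $o_{\mathbb P}(\sqrt N)$.

The final $y$ is $k$-sparse, is supported outside $S$, and has $\|y\|^2=V$. Up to an error of the same order, $(y^\top u_i)_i$ equals

$$m=\sum_{l=1}^L\Big(\frac{b_{l-1}}L+\sqrt{\frac VL}\,\gamma_l\Big)=\frac{s\xi^0}{w_0}+\sqrt{\frac VL}\sum_{l=1}^L\frac{\gamma_l}{w_l}.$$

Both $\|\xi^0\|^2$ and $\sum_ih_i^0m_i^2$ are $O_{\mathbb P}(N)$, so this error changes the gain by $o_{\mathbb P}(N)$. The LLN gives

$$\frac{G(y;\tau\bar x)}N\to\int\Big[\frac{2sq_\tau}{w_0}-\frac{s^2hq_\tau}{w_0^2}-\frac{Vh}L\sum_{l=1}^Lw_l^{-2}\Big].$$

As $L\to\infty$, $L^{-1}\sum_lw_l^{-2}\to1/w_0$. By (21), the integral then tends to $\Gamma_\tau(s)$. For large fixed $L$ it exceeds $\Gamma_\tau(s_1)-\eta/2$.

The same $y$ works for every nearby $x$. Indeed, for $M\ge1$,

$$\begin{aligned}|G(y;x)-G(y;\tau\bar x)|&\le\sum_i\delta_i(x)\big(1+(y^\top u_i)^2\big)\\&\le CM^2D(x)+6\sum_i\big(|y^\top u_i|-M-|\zeta_i|\big)_+^2.\end{aligned}$$

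Given $(\zeta_i,v_i)$, the variable $m_i$ is Gaussian with bounded mean and variance. By the LLN, the last term is w.h.p. at most $\eta N/4$ for large $M$. By (13), the first is at most $\eta N/4$ for small $r$. This proves (a).

**Part (b):** Choose $s>s_\beta$ with $\Gamma_\tau(s)<\Gamma_\tau(s_\beta)+\eta/4$, and $s'$ with $\Lambda(s')>\Lambda(s_1)+2$. Let $\eta'=\frac12\min\{1,\Lambda(s)-\Lambda(s_\beta)\}$.

For $W=\{i:|\zeta_i|\le M\}$ and $\mathcal I\subseteq W$, define

$$g_i=(1-1/M)\,h_i^0\,\mathbf 1\{i\in W\setminus\mathcal I\},\qquad G_{\mathcal I}(y)=\sum_i\big[2\xi_i^0\,y^\top u_i-g_i(y^\top u_i)^2\big].$$

Take $M$ large and then $\iota>0$ small. By the LLN, w.h.p. there are at most $e^{\eta'N/4}$ sets $\mathcal I$ with $|\mathcal I|\le\iota N$, and all of them satisfy

$$\begin{gathered}\sum_i\log(1+sg_i)\ge(\Lambda(s_\beta)+\eta')N,\qquad\sum_i\log(1+s'g_i)\ge(\Lambda(s_1)+1+\eta')N,\\ \Gamma_{\mathcal I}:=\sum_i\frac{s(\xi_i^0)^2}{1+sg_i}\le(\Gamma_\tau(s_\beta)+\eta/2)N.\end{gathered}$$

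Given $x$, take $\mathcal I=\{i\in W:h_i<(1-1/M)h_i^0\}$. By (13), $|\mathcal I|\le MD(x)/h(M)\le\iota N$ for small $r$. Since $h_i\ge g_i$ for all $i$, (12) and (13) give

$$G(y;x)\le G_{\mathcal I}(y)+C\sqrt r\,N|y|_a.\tag{22}$$

Now condition on all $(\zeta_i,v_i)$, and fix $\mathcal I$ and a nonzero $b\perp\omega$. The variables $b^\top u_i$ are independent $\mathcal N(0,\|b\|^2)$. A Gaussian integral gives

$$\mathbb E\exp\Big(\frac{s\,(G_{\mathcal I}(b)-\Gamma_{\mathcal I})}{2\|b\|^2}\Big)=\prod_i(1+sg_i)^{-1/2}.$$

Markov's inequality, applied to this identity and to its version without the linear term, yields

$$\mathbb P\big(G_{\mathcal I}(b)\ge\Gamma_{\mathcal I}\big)\le e^{-(\Lambda(s_\beta)+\eta')N/2},\tag{23}$$

$$\mathbb P\Big(\sum_ig_i(b^\top u_i)^2\le\frac{N\|b\|^2}{s'}\Big)\le e^{-(\Lambda(s_1)+\eta')N/2}.\tag{24}$$

In each subspace making up $\mathcal V_{\beta k}\cap\omega^\perp$, take a net of fixed mesh in a ball or sphere of fixed radius. The total number of points is at most

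$$e^{\beta k\ell+O(k)}=e^{(\Lambda(s_\beta)/2+o(1))N}.$$

So w.h.p. neither (23) nor (24) occurs for any net point or any $\mathcal I$.

Let $y$ be as in (b). By (9), $|y-Py|_a\le o(1)\|Py\|$. Using (12) to pass from a fine net of the unit sphere to $y$, we obtain

$$\sum_ig_i(y^\top u_i)^2\ge\frac{N|y|_a^2}{3s'}.$$

The linear terms in (22) are at most $CN|y|_a$. Hence $G(y;x)<0$ when $|y|_a>R$, for a constant $R$ independent of $r$.

If $|y|_a\le R$, then $\|y\|=o(B)$ by (9). A fine net of the ball of radius $R$, together with (12) and (23), gives $G_{\mathcal I}(y)\le(\Gamma_\tau(s_\beta)+3\eta/4)N$. Choose $r$ so that $C\sqrt r\,R\le\eta/4$ in (22). This proves (b). □

### A.5. Proof of Proposition 1

*Proof.* By the LLN and (A3), w.h.p. $f(\bar x)\le C/B$ for an absolute constant $C$. Let $x$ be $k$-sparse with $f(x)\le f(\bar x)$. Each sample on which $x^\top u_i$ and $\bar x^\top u_i$ have opposite signs contributes at least $\log2$ to $nf(x)+nf(\bar x)$. So there are at most $C'n/B$ such samples.

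Put $a=\tau B$ for a small fixed $\tau$. Suppose that $Px\ne0$ and $\omega^\top x<a\|Px\|$. Then

$$x'=a\omega+Px/\|Px\|$$

is a positive combination of $x$ and $\omega$. Hence $\zeta_i>0>x'^\top u_i$ implies $x^\top u_i<0$.

Let $\phi$ be the tent function of height one on $[0,1]$. For small $\tau$, (8) lets us apply Lemma 1(b) with $j=k$ to $F=\phi(\zeta)\phi(-z)$. It gives at least $cn/(\tau B)$ samples with $\zeta_i>0>x'^\top u_i$, for an absolute $c>0$. For small $\tau$ this is a contradiction.

Thus $Px=0$ or $\omega^\top x\ge\tau B\|Px\|$. By (9), $x$ has $o(k)$ false entries, so (14) applies on the coordinate subspace of $S\cup\mathrm{supp}(x)$. Take $\varepsilon$ small and $\eta$ much smaller. Every $y$ in this subspace with $d(y)=\varepsilon$ then satisfies

$$f(y)-f(\bar x)\ge(c\varepsilon^2-\eta\varepsilon)/B>0.$$

Convexity forces $d(x)<\varepsilon$. The feasible sublevel set is therefore compact and nonempty, so a minimizer exists.

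Finally, $-\nabla f(0)=\frac1{2n}\sum_iv_iu_i$ has mean $\psi(B)\omega$, and its summands have sub-Gaussian coordinates. Its largest coordinate error is $O_{\mathbb P}(\sqrt{\log p/n})$. When $k\le p^{1-c}$, this is $o_{\mathbb P}(k^{-1/2})$ because $B\to\infty$. The mean vanishes outside $S$ and has entries of size at least $c'/\sqrt k$ on $S$. This proves the last assertion. □
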